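# Optimal Model Selection in Contextual Bandits with Many Linear Classes: Separating Optimization Oracles from Validation Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which offline oracles support optimal model selection in stochastic contextual bandits. Rewards are bounded, one of \(M\) linear classes contains the true model, and the learner reaches the classes only through oracles. In regression, it matters little whether an oracle minimizes a penalized loss or validates a separate fit from each class. We show that in bandits the two are far apart.

Given both oracles, \(O(\ln^2T)\) calls suffice for regret \(\tilde O(\sqrt{KT(d_*+\ln M)})\) under any context distribution. Here \(K\) is the number of arms, \(T\) is the horizon, and \(d_*\) is the unknown smallest dimension of a realizable class.

Our main result is an unconditional lower bound for optimization oracles alone, even if they exactly minimize arbitrary losses of the predictions on chosen contexts. Take two arms, a large enough context set, one context-free class, and \(M-1\) classes of dimension \(d\), where \(\ln^2T\lesssim d\le T/8\). Suppose the oracle returns fewer than \(M/2\) distinct classes to an algorithm whose regret is at most \(R\) on context-free instances. Then its regret is \(\Omega(\min\{T,dT/R\})\) on some realizable instance.

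## 1 Introduction

Much of the progress on contextual bandits has come from reductions to supervised learning. A reduction handles exploration itself and leaves the search over models to an offline subroutine, called an oracle. For a single finite class, a small number of oracle calls gives the minimax regret up to logarithmic factors (Agarwal et al., 2014; Simchi-Levi and Xu, 2022).

We consider the stochastic setting with finitely many arms and \(M\) candidate classes. One class contains the true reward model, and the learner wants the regret it could have obtained by knowing which one. Since \(M\) may be huge, both the regret and the number of oracle calls should grow slowly with \(M\).

Krishnamurthy and Athey (2021) proposed reducing this problem to offline model selection for regression. They obtain regret \(\tilde O(d_*\sqrt{KT})\), with logarithmic dependence on \(M\). They also obtain the target rate \(\tilde O(\sqrt{Kd_*T})\), up to an additive term that depends on how badly the smaller classes are misspecified. Their oracle is specified only by its risk, so it could be built from either penalized regression or validation. Can a reduction reach the target rate uniformly over instances, and does the choice of oracle matter?

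We answer both questions for realizable linear classes with bounded rewards. An *optimization oracle* returns the class containing the best model for a loss chosen by the learner. Least squares, regression with penalties set by the learner, and cost-sensitive classification are all of this form. A *validation oracle* fits each class by least squares and returns the class whose fit is best under a second criterion.

The table summarizes our results for two arms, one context-free class, and \(M-1\) classes of dimension \(d\). It assumes \(\ln^2T\lesssim d\le T/8\), a large enough context set, and that \(\ln M\) is polylogarithmic in \(T\).

| Oracles | Classes returned | Regret on context-free instances | Regret on all realizable instances |
|---|---|---|---|
| Optimization | \(O(\ln T)\) | \(\tilde O(\sqrt T)\) | \(\tilde O(d\sqrt T)\) |
| Optimization | fewer than \(M/2\) | if \(\tilde O(\sqrt T)\) | then \(\tilde\Omega(\min\{T,d\sqrt T\})\) |
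| Optimization | \(M\) | \(\tilde O(\sqrt T)\) | \(\tilde O(\sqrt{dT})\) |
| Optimization and validation | \(O(\ln^2T)\) | \(\tilde O(\sqrt T)\) | \(\tilde O(\sqrt{dT})\) |

With an optimization oracle alone, the linear dependence on the dimension therefore persists until the learner has enumerated half of the classes. This difficulty arises only when exploration and model selection are combined. One optimization call solves model selection for regression, and \(O(\ln T)\) calls solve the bandit problem when \(d_*\) is known.

The reason is that a learner exploring at the rate of a simple class must notice that this class is wrong long before it could learn a complex one. With so little data, an irrelevant class can fit the noise better than the true class fits the signal. One might hope to undo this by choosing the loss cleverly. We show that no loss does so. An irrelevant random class already contains a function that, given the data, has nearly the same distribution as the true model.

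### 1.1 Related Work

**Statistical limits.** Foster et al. (2020) asked whether regret \(\tilde O(T^\alpha d_*^{1-\alpha})\) is attainable for some \(\alpha\in[1/2,1)\). Marinov and Zimmert (2021) showed that it is not for general classes. For proper algorithms in the stochastic setting, they proved a trade-off of the same shape as ours, which corralling algorithms in the style of Agarwal et al. (2017) attain. We borrow their device of an informative arm that is slightly worse on average. Their obstruction is statistical, whereas ours holds on instances where the target rate is attainable. Krishnamurthy et al. (2024) avoid their obstruction through structural conditions on the classes.

**Misspecification tests.** A signal in \(d\) dimensions can be detected at squared error \(\sqrt d/n\), below the estimation rate \(d/n\) (Baraud, 2002; Kong and Valiant, 2018). Foster et al. (2019) brought this fact to nested linear bandits and obtained a \(T^{2/3}d_*^{1/3}\) rate under an eigenvalue condition. For two classes, Chatterji et al. (2020) obtain optimal rates under stronger diversity conditions. Muthukumar and Krishnamurthy (2022) remove diversity at the cost of a larger power of \(T\).

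The idea of pairing such a test with inverse gap weighting is from Krishnamurthy and Athey (2021, Appendix D.3), who assume nested classes and diversity. Our test requires neither. Its statistic is related to residual prediction tests (Shah and Bühlmann, 2018) and cross U-statistics (Kim and Ramdas, 2024).

**Reductions and their limits.** Inverse gap weighting is due to Abe and Long (1999) and Foster and Rakhlin (2020). Our analysis of it adapts the induction of Simchi-Levi and Xu (2022); see Qin and Zhang (2026) for a recent general framework.

Supervised learning oracles are known to be insufficient for efficient adversarial online learning (Hazan and Koren, 2016; Attias et al., 2026), reinforcement learning (Golowich et al., 2024), and structured bandits (Brukhim et al., 2025). Like Hazan and Koren, we hide a good hypothesis from the oracle. Our separation needs only two arms and i.i.d. data.

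## 2 Preliminaries

There are \(K\ge2\) arms and \(T\ge2\) rounds. In round \(t\), a context \(x_t\in\mathcal X\) and rewards \(r_t\in[0,1]^K\) are drawn from a fixed distribution, independently of the past. The learner sees \(x_t\), picks \(a_t\), and sees \(r_t(a_t)\).

A model is a map \(f:\mathcal X\times[K]\to[0,1]\), and its gaps are \(\Delta_f(x,a):=\max_b f(x,b)-f(x,a)\). The true model is \(f^*(x,a):=\mathbb E[r_t(a)\mid x_t=x]\). The regret is
\[
R_T:=\sum_{t=1}^T\Delta_{f^*}(x_t,a_t).
\]
For an action selection kernel \(p\), let \(\|g\|_p^2:=\mathbb E_x\sum_ap(a|x)g(x,a)^2\). The letters \(c\) and \(C\) denote positive absolute constants, and \(\tilde O,\tilde\Omega\) hide powers of \(\ln T\).

Each class \(\mathcal F_i\), \(i\in[M]\), consists of all models in some linear space of dimension \(d_i\ge1\). The classes need not be nested.

**Assumption 1 (Realizability).** Some class contains \(f^*\). We let \(i^*\) index such a class of smallest dimension, and write \(d_*:=d_{i^*}\).

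### 2.1 Offline Oracles

The learner knows \(\mathcal X,K,T,M\) and the dimensions \(d_i\). It has unlimited computation, but it accesses the classes only through oracles.

For a nonempty finite list \(z\) of contexts, let \(f|_z\) be the array of predictions \((f(z_l,a))_{l,a}\), and let \(\mathcal F_i|_z:=\{f|_z:f\in\mathcal F_i\}\).

**Definition 1 (Optimization Oracle).** A query consists of a list \(z\) and an arbitrary extended-real-valued function \(\mathrm{loss}(I,(v_i)_{i\in I})\) of a nonempty set \(I\subseteq[M]\) and arrays \(v_i\). The score of \(I\) is the infimum of the loss over \(v_i\in\mathcal F_i|_z\). The oracle returns a set \(I\) of smallest score, together with the classes \((\mathcal F_i)_{i\in I}\). Ties are broken by a fixed order.

The usual oracles correspond to losses that are finite only when \(|I|=1\). Larger sets allow models from several classes to be combined, as in stacking.

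We say that the learner *sees* a class when an oracle returns it. From then on, it knows that class completely. The learner can see any class it wishes with one call, by giving all other sets infinite loss.

**Definition 2 (Validation Oracle).** A query consists of a list \(z\), arrays of responses and positive weights, one additional regressor array, and a criterion \(\psi\). Let \(v_i\) be the weighted least squares fit of the responses in the span of \(\mathcal F_i|_z\) and the additional regressor. The oracle returns an index \(i\) maximizing \(\psi(v_i)\), together with \(\mathcal F_i\).

For regression, one optimization call is enough. Let \(\hat L(f)\) be the mean squared loss of \(f\) on a dataset of size \(n\). Define EstOracle to return a minimizer of
\[
2\hat L(f)+C_0d_i\ln(en)/n\qquad\text{over } i\in[M],\ f\in\mathcal F_i,
\]
where \(C_0\ge1\) is a suitable absolute constant. The following guarantee is standard (Appendix A.1).

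**Lemma 1.** Suppose Assumption 1 holds, and let \(f'\) be the output of EstOracle on \(n\) rounds played with a fixed kernel \(p\). With probability at least \(1-\zeta\),
\[
n\|f'-f^*\|_p^2\le C_0\big(d_*\ln(en)+\ln(M/\zeta)\big).
\]

## 3 Algorithm

We first describe Val-IGW, the algorithm that gives the positive half of the separation. For a model \(f\) and \(\gamma>0\), let \(\hat a\) maximize \(f(x,\cdot)\). The kernel \(p=\mathrm{IGW}(f,\gamma)\) is
\[
p(a|x):=\frac1{K+\gamma\Delta_f(x,a)}\quad(a\ne\hat a),\qquad p(\hat a|x):=1-\sum_{a\neq\hat a}p(a|x). \tag{1}
\]

Val-IGW maintains a model \(f\), a block length \(n\), and an error tolerance \(\rho\). Each epoch proposes a new model and tests it. The algorithm stops after round \(T\).

---
**Algorithm 1** Val-IGW (Validated Inverse Gap Weighting)

**input:** number of tests \(J\ge0\), initial tolerance \(\rho_0\ge1\).

1. Set \(f\equiv0\), \(n=1\), and \(\rho=\rho_0\).
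2. **for** each epoch **do**
3. &emsp;Set \(\gamma=\sqrt{Kn/\rho}\) and \(p=\mathrm{IGW}(f,\gamma)\).
4. &emsp;Play \(p\) for \(J+1\) blocks of \(n\) rounds.
5. &emsp;Let \(f'\) be the output of EstOracle on the first block.
6. &emsp;Run Algorithm 2 with \((f',p,\rho)\) on each remaining block.
7. &emsp;**if** some test rejects, set \(\rho\leftarrow2\rho\).
8. &emsp;**else** set \(f\leftarrow f'\) and \(n\leftarrow2n\).
---

### 3.1 Understanding Val-IGW

Roughly, inverse gap weighting loses \(K/\gamma\) per round to exploration. It loses a further \(\gamma\) times the squared error of its model.

Without a test, we know only that this error is of order \(d_*/n\). The two losses then sum to \(\sqrt{K/n}\,(\sqrt\rho+d_*/\sqrt\rho)\), which is too large when \(\rho\ll d_*\).

Our test certifies an error of order \((\rho+\sqrt{\rho d_*})/n\), apart from a fraction \(O(d_*/n)\) of contexts. The sum becomes \(\sqrt{K/n}\,(\sqrt\rho+\sqrt{d_*})\). Moreover, rejections stop once \(\rho\) exceeds the bound in Lemma 1. The algorithm therefore never has to identify \(d_*\).

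### 3.2 Misspecification Test

Number the rounds of a block \(1,\dots,n\), and let \(z=(x_1,\dots,x_n)\). Equip arrays with the inner product
\[
\langle u,v\rangle:=\sum_{t=1}^n\sum_{a=1}^Kp(a|x_t)\,u(t,a)\,v(t,a), \tag{2}
\]
and write \(\|\cdot\|\) for its norm.

The test fits each class to the training residuals and measures whether the fit correlates with the held-out residuals. All contexts in the block enter the fit, but held-out actions and rewards do not.

---
**Algorithm 2** Misspecification test

**input:** a block of \(n\) rounds, model \(f'\), kernel \(p\), tolerance \(\rho\).

1. Assign each round to a training set \(A\) or a hold-out set \(B\) by a fair coin.
2. Set \(\xi_t=r_t(a_t)-f'(x_t,a_t)\) and \(Y(t,a)=\mathbb 1\{t\in A,\ a=a_t\}\,\xi_t/p(a|x_t)\).
3. Let \(v_i\) be the projection of \(Y\), under (2), onto the span of \(\mathcal F_i|_z\) and \(f'|_z\).
4. Let \(w_i\) be \(v_i/\|v_i\|\) with entries clipped to \([-\rho^{-1/2},\rho^{-1/2}]\), or zero if \(v_i=0\).
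5. Let \(Z_i=\sum_{t\in B}\xi_tw_i(t,a_t)\). **Reject** if \(\max_iZ_i>3\sqrt\rho\).
---

Steps 3–5 take a single validation call. To state the guarantee, define the error at a context by
\[
\mathrm{err}(x):=\sum_ap(a|x)\big(f'(x,a)-f^*(x,a)\big)^2\in[0,1].
\]

**Theorem 1.** Suppose Assumption 1 holds. Fix a model \(f'\), a positive kernel \(p\), and numbers \(\rho\ge1\) and \(\gamma>0\). Run Algorithm 2 on \(n\) fresh rounds played with \(p\).

(i) If \(n\|f'-f^*\|_p^2\le\rho\), it rejects with probability at most \(2Me^{-\rho/4}\).

(ii) For an absolute constant \(C_1\), it rejects with probability at least \(1/64\) if
\[
n\,\mathbb E_x\min\{1,\gamma\,\mathrm{err}(x)\}\ge C_1\Big(d_*+\gamma\big(\rho+\sqrt{\rho d_*}\big)\Big). \tag{3}
\]

The truncation in (3) is what removes the need for a diversity condition. Errors on high-leverage contexts may escape the test, but a block has only \(O(d_*)\) such contexts. The proof is in Appendix C.

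## 4 Main Result

We state the upper bounds first, since they set the benchmark for the lower bound. They are proved in Appendix B.

**Theorem 2.** Suppose Assumption 1 holds. The context distribution may be arbitrary and unknown.

(i) With \(J=\lceil128\ln T\rceil\) and \(\rho_0=4\ln(2MJT^2)\), Val-IGW makes \(O(\ln T)\) optimization calls and \(O(\ln^2T)\) validation calls, and
\[
\mathbb E[R_T]\le C\ln(T)\sqrt{KT\,(d_*\ln T+\ln M)}. \tag{4}
\]
The same regret is attainable with \(M\) optimization calls and no validation calls.

(ii) With \(J=0\) and any \(\rho_0\ge1\), Val-IGW makes only \(O(\ln T)\) optimization calls, and
\[
\mathbb E[R_T]\le C\sqrt{KT}\left(\sqrt{\rho_0}+\frac{d_*\ln T+\ln M}{\sqrt{\rho_0}}\right). \tag{5}
\]

In both parts, each call returns one class.

For fixed \(K\), the dependence on \(d_*\) and \(T\) in (4) is optimal up to logarithms, even when the class is known (Chu et al., 2011). Part (ii) is a version of the guarantee of Krishnamurthy and Athey (2021), included for comparison.

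For the lower bound, let \(\mathcal I(\mathcal X,d,M)\) be the family of instances with the following properties:

- There are two arms, rewards are Bernoulli, and contexts are uniform on the finite set \(\mathcal X\).
- \(\mathcal F_1\) is the class of context-free models.
- \(\mathcal F_2,\dots,\mathcal F_M\) contain \(\mathcal F_1\) and have dimension exactly \(d\).
- Assumption 1 holds.

An instance specifies both the classes and \(f^*\). For a given algorithm, let \(R_{\rm all}\) be the supremum of \(\mathbb E[R_T]\) over this family. Let \(R_{\rm simple}\) be the supremum over its instances with \(f^*\in\mathcal F_1\).

**Theorem 3.** Let \(M\ge2\), \(N\ge1\), and \(C\ln^2T\le d\le T/8\). Let \(\mathcal X\) be a finite set that is large enough in terms of \(T,d,M,N\). Consider any randomized algorithm that accesses the classes only through the optimization oracle. Suppose that, on every instance in \(\mathcal I(\mathcal X,d,M)\), its query lists have total length at most \(N\) and it sees fewer than \(M/2\) classes. Then
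\[
R_{\rm all}\ \ge\ c\,\min\left\{T,\ \frac{dT}{R_{\rm simple}}\right\}. \tag{6}
\]

The limit \(N\) is arbitrary and affects only the size of \(\mathcal X\). The algorithm may be improper, may choose its losses adaptively, and may query contexts that it has never observed.

The proof, in Appendix D, starts from a context-free instance with randomly hashed classes. We pick a class at random, which the algorithm is likely never to see. Inside it, we find a function whose distribution given the data is close to the posterior of a hidden signal. We then shrink the class around this function, and restore its dimension with indicators of rare contexts. Shrinking a class can only worsen its scores, so every oracle answer stays the same.

Combining (5) and (6) shows that the trade-off is tight up to one factor of \(\ln T\).

**Corollary 1.** In the setting of Theorem 3, let \(\ln(MT)\le\rho\le d\). Every algorithm covered by that theorem with \(R_{\rm simple}=O(\sqrt{\rho T})\) has
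\[
R_{\rm all}=\Omega\big(\min\{T,\ d\sqrt{T/\rho}\}\big).
\]
Conversely, \(O(\ln T)\) optimization calls suffice for \(R_{\rm simple}=O(\sqrt{\rho T})\) and \(R_{\rm all}=O(d\ln(T)\sqrt{T/\rho})\).

When \(d\) is large, the separation is between linear and sublinear regret.

**Corollary 2.** Fix \(\beta\in(1/2,1)\). Let \(d=\lceil T^\beta\rceil\) and \(M=\lceil T^{\ln T}\rceil\), with \(T\) large. Every algorithm covered by Theorem 3 with \(R_{\rm simple}\le T^\beta\) has \(R_{\rm all}\ge cT\). On the same family, Val-IGW with validation has \(R_{\rm simple}=\tilde O(\sqrt T)\) and \(R_{\rm all}=\tilde O(T^{(1+\beta)/2})\).

**Implications for open problems:** Corollary 2 also applies to the two nested classes \(\mathcal F_1\subset\bigcup_i\mathcal F_i\). The larger class has VC subgraph dimension \(O(d+\ln M)\), and empirical risk minimization over it is one optimization call.

Given \(\alpha\in[1/2,1)\), choose \(\beta\in(\alpha,1)\). A guarantee of \(\tilde O(T^\alpha d_*^{1-\alpha})\) would give \(R_{\rm simple}\le T^\beta\) and \(R_{\rm all}=o(T)\), contradicting the corollary. Hence polynomially many such calls, on datasets of polynomial size, cannot give any guarantee of the form sought by Foster et al. (2020). This holds even though the strongest form, \(\alpha=1/2\), is statistically attainable on these instances.

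For nested linear classes with bounded rewards, (4) gives the rate asked for by Foster et al. (2019), without their eigenvalue condition.

## 5 Conclusion

Offline model selection procedures with the same regression guarantee can differ greatly as oracles for contextual bandits. For realizable linear classes, adding a validation oracle gives the optimal dependence on dimension and horizon, up to logarithms, with polylogarithmically many calls. On the family of Theorem 3, an optimization oracle alone incurs the trade-off (6) until it has returned half of the classes.

**Limitations:** Our results count oracle calls and returned classes. They do not bound the time needed to implement either oracle. The upper bound assumes linear classes, realizability, i.i.d. contexts, and a known horizon.

The lower bound uses a class in which most features indicate rare contexts, so it does not apply when all features are bounded and well conditioned. It also does not cover penalties that the oracle computes from each class on the data, such as empirical rank or Rademacher complexity. Which of these penalties can replace validation remains open.

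**Broader Impact:** This work is theoretical. It cautions that an adaptive experiment monitored only through best-fitting models can overlook a treatment that benefits a large part of the population.

## A Additional Preliminaries

### A.1 Proof of Lemma 1

We use Theorem 11.4 of Györfi et al. (2002), with their parameters \(B=1\) and \(\epsilon=1/2\). For any class \(\mathcal F\) of models and any \(\alpha,\beta>0\), it gives
\[
\Pr\Big[\exists f\in\mathcal F:\ \|f-f^*\|_p^2\ge2\big(\hat L(f)-\hat L(f^*)\big)+\alpha+\beta\Big]\le14\,\mathcal N_1(\beta/40)\,e^{-\alpha n/2568}.
\]
Here \(\mathcal N_1\) is the largest empirical \(L_1\) covering number of \(\mathcal F\) on \(n\) points.

Take \(\beta=1/n\). On any sample, \(\mathcal F_i\) lies in the unit ball of a normed space of dimension at most \(d_i\), so \(\mathcal N_1(\beta/40)\le(81n)^{d_i}\). By a union bound, with probability at least \(1-\zeta\), all \(i\) and \(f\in\mathcal F_i\) satisfy
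\[
\|f-f^*\|_p^2\le\Big(2\hat L(f)+\frac{C_0d_i\ln(en)}n\Big)-2\hat L(f^*)+\frac{C_0\ln(M/\zeta)}n.
\]
EstOracle minimizes the term in parentheses. Comparing with its value at \((i^*,f^*)\) proves the lemma. ∎

### A.2 Properties of the Action Selection Kernel

By (1), the kernel \(p=\mathrm{IGW}(f,\gamma)\) satisfies
\[
\frac1{p(a|x)}\le K+\gamma\Delta_f(x,a),\qquad\sum_ap(a|x)\Delta_f(x,a)\le\frac K\gamma. \tag{7}
\]
We measure how much a model distorts the true gaps by
\[
\phi_f(x):=\max_a\max\big\{\Delta_{f^*}(x,a)-2\Delta_f(x,a),\ \Delta_f(x,a)-2\Delta_{f^*}(x,a)\big\}\in[0,1].
\]
Let \(\Phi(f):=\mathbb E_x\phi_f(x)\).

**Lemma 2.** One round of \(p=\mathrm{IGW}(f,\gamma)\) has expected regret at most \(2K/\gamma+\Phi(f)\). Moreover, every model \(f'\) satisfies
\[
\Phi(f')\le\frac{\Phi(f)}4+\frac K{4\gamma}+16\,\mathbb E_x\min\{1,\gamma\,\mathrm{err}(x)\}.
\]

*Proof.* The first claim follows from \(\Delta_{f^*}\le2\Delta_f+\phi_f\) and (7).

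For the second, fix \(x\) and omit it from the notation. Put \(\theta:=(K/\gamma+\phi_f)/16+4\gamma\,\mathrm{err}\). By AM-GM, (7), and \(\Delta_f\le2\Delta_{f^*}+\phi_f\),
\[
|f'(a)-f^*(a)|\le\sqrt{\frac{\mathrm{err}}{p(a)}}\le\frac1{16\gamma p(a)}+4\gamma\,\mathrm{err}\le\frac{\Delta_{f^*}(a)}8+\theta.
\]
Applying this at \(a\) and at a maximizer of \(f^*\) gives
\[
\tfrac78\Delta_{f^*}(a)\le\Delta_{f'}(a)+2\theta.
\]
Applying it at \(a\) and at a maximizer \(a'\) of \(f'\) gives
\[
\Delta_{f'}(a)\le\tfrac98\Delta_{f^*}(a)-\tfrac78\Delta_{f^*}(a')+2\theta.
\]
Hence \(\phi_{f'}\le\min\{1,4\theta\}\). Taking expectations completes the proof. ∎

## B Analyzing Val-IGW

We prove Theorem 2, using Theorem 1.

### B.1 Oracle Calls

The block length doubles at most \(1+\log_2T\) times. Since \(|Z_i|\le n/\sqrt\rho\), a rejection requires \(3\rho<n\le T\). The tolerance therefore doubles at most \(\log_2T\) times.

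So there are always \(O(\ln T)\) epochs, each with one optimization call and \(J\) validation calls. Alternatively, the learner can see every class with \(M\) optimization calls and then answer all queries itself.

### B.2 Proof of Theorem 2

Let \(\rho_*:=C_0(d_*\ln(eT)+\ln(MT^2))\).

**Part (i).** By Lemma 1, Theorem 1, and the choice of \(J\) and \(\rho_0\), each of the following fails in a given completed epoch with probability at most \(T^{-2}\):

1. The proposed model satisfies \(n\|f'-f^*\|_p^2\le\rho_*\).
2. If \(n\|f'-f^*\|_p^2\le\rho\), no test rejects.
3. If (3) holds, some test rejects.

For the third statement, the tests are independent given \(f'\) and the past, and \((63/64)^J\le T^{-2}\). Let \(\mathcal W\) be the event that all three statements hold in every completed epoch. Its complement has probability at most \(3/T\) and contributes at most \(3\) to the expected regret.

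On \(\mathcal W\), no rejection occurs once \(\rho\ge\rho_*\). Thus \(\rho\le\bar\rho:=\max\{\rho_0,2\rho_*\}\) throughout. Also \(d_*\le\bar\rho\).

Whenever \(f'\) is adopted, (3) fails. Substituting \(\gamma=\sqrt{Kn/\rho}\) gives
\[
\mathbb E_x\min\{1,\gamma\,\mathrm{err}(x)\}\le\min\left\{1,\ C_1\Big(\frac{d_*}n+\sqrt{\frac Kn}\big(\sqrt\rho+\sqrt{d_*}\big)\Big)\right\}\le3C_1\sqrt{\frac{K\bar\rho}n}.
\]
Lemma 2 then gives, for an absolute constant \(C_2\ge1\),
\[
\Phi(f')\le\Phi(f)/4+C_2\sqrt{K\bar\rho/n}. \tag{8}
\]

We claim that \(\Phi(f)\le3C_2\sqrt{K\bar\rho/n}\) at the start of every epoch. This holds initially because \(\Phi\le1\). A rejection changes neither \(f\) nor \(n\). An adoption doubles \(n\) and preserves the claim by (8), since \(3/4+1\le3/\sqrt2\).

By Lemma 2, the kernel of each epoch has expected regret at most \(C\sqrt{K\bar\rho/n}\) per round. An epoch of \(\ell\le(J+1)n\) rounds therefore contributes at most \(C\sqrt{K\bar\rho(J+1)\ell}\). Cauchy–Schwarz over the \(O(\ln T)\) epochs bounds the total by \(C\sqrt{K\bar\rho(J+1)T\ln T}\). Since \(\bar\rho=O(d_*\ln T+\ln M)\), this is (4).

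**Part (ii).** Every proposal is adopted, and \(\rho=\rho_0\) throughout. With probability at least \(1-1/T\), statement 1 holds in every epoch, so \(\mathbb E_x[\gamma\,\mathrm{err}(x)]\le\gamma\rho_*/n\).

Lemma 2 now gives (8) with \(\sqrt{\bar\rho}\) replaced by \(\sqrt{\rho_0}+\rho_*/\sqrt{\rho_0}\). The same induction applies. Summing over epochs of lengths \(1,2,4,\dots\) gives (5). ∎

## C Analyzing Algorithm 2

We prove Theorem 1. Let \(g:=(f^*-f')|_z\). For an array \(u\) and a set \(S\) of rounds, let \(u_S\) equal \(u\) on those rounds and zero elsewhere. Write \(u_t\) for \(u_{\{t\}}\). Then \(\|g_t\|^2=\mathrm{err}(x_t)\).

Condition on the contexts, the split, and the training data. Each \(Z_i\) is then a sum of independent terms bounded by \(\rho^{-1/2}\) in absolute value. Its conditional mean and variance satisfy
\[
\mathbb E Z_i=\langle g_B,w_i\rangle,\qquad\operatorname{Var}Z_i\le\|w_i\|^2\le1. \tag{9}
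\]

### C.1 Proof of Theorem 1(i)

The quantity \(\|g\|^2\) is a sum of independent \([0,1]\)-valued variables, and its mean is at most \(\rho\). Hence \(\mathbb E e^{\|g\|^2}\le e^{2\rho}\), and \(\|g\|\le2\sqrt\rho\) except with probability \(e^{-2\rho}\).

On that event, every mean in (9) is at most \(2\sqrt\rho\). Bernstein's inequality gives
\[
\Pr[Z_i-\mathbb EZ_i>\sqrt\rho]\le\exp\Big(-\frac{\rho/2}{1+2/3}\Big)\le e^{-\rho/4}.
\]
A union bound over \(i\) completes the proof. ∎

### C.2 Proof of Theorem 1(ii)

Take \(C_1=4\cdot10^6\). Let \(P\) be the projection used for class \(i^*\), and let \(P^\perp\) be its complement. The rank of \(P\) is at most \(d_*+1\le2d_*\), and \(Pg=g\). We expose the randomness in four steps.

**Contexts.** Let \(\mu\) be the left side of (3). The sum \(\sum_t\min\{1,\gamma\,\mathrm{err}(x_t)\}\) has mean \(\mu\ge8\) and variance at most \(\mu\). It is therefore at least \(\mu/2\) with probability at least \(1/2\). Fix such contexts.

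Let \(E_t\) be the projection \(u\mapsto u_t\), and define the leverage \(\lambda_t:=\operatorname{tr}(E_tPE_t)\). Then \(\|Pg_t\|^2\le\lambda_t\|g_t\|^2\) and \(\sum_t\lambda_t\le2d_*\). So at most \(4d_*\) rounds have \(\lambda_t>1/2\). Every other round satisfies \(\|g_t\|^2\le2\|P^\perp g_t\|^2\).

Writing \(G^2:=\sum_t\|P^\perp g_t\|^2\), we obtain
\[
\mu/2\le4d_*+2\gamma G^2,\qquad\|g\|^2\le4d_*+2G^2. \tag{10}
\]
Together with (3), the first inequality gives
\[
G^2\ge10^6\big(\rho+\sqrt{\rho d_*}\big). \tag{11}
\]

**The split.** Let \(H:=\|P^\perp g_A\|\). Since \(P^\perp g=0\),
\[
P^\perp g_A=-P^\perp g_B=\tfrac12\sum_t s_tP^\perp g_t,
\]
where the \(s_t\) are independent fair signs. Thus \(\mathbb EH^2=G^2/4\) and \(\mathbb EH^4\le3(\mathbb EH^2)^2\). By the Paley–Zygmund inequality, \(H^2\ge G^2/8\) with probability at least \(1/12\). Fix such a split.

**Training data.** The array \(\eta:=Y-g_A\) has mean zero, and \(\operatorname{Var}\langle\eta,u\rangle\le\|u_A\|^2\) for every fixed \(u\). In particular, \(\mathbb E\|P\eta\|^2\le2d_*\).

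The fit \(v:=v_{i^*}=PY\) satisfies
\[
\langle g_B,v\rangle=\langle g-g_A,Pg_A\rangle+\langle Pg_B,\eta\rangle=H^2+\langle Pg_B,\eta\rangle.
\]
Here we used \(\langle g,Pg_A\rangle=\langle g,g_A\rangle=\|g_A\|^2\). Because \(g_B\) vanishes on \(A\), we have \((Pg_B)_A=-(P^\perp g_B)_A\). So the last term has variance at most \(H^2\).

By the Chebyshev and Markov inequalities, (10), and (11), both of the following hold with probability at least \(1/2\):
\[
\langle g_B,v\rangle\ge H^2-2H\ge\frac{G^2}{16},\qquad\|v\|\le\|g\|+\sqrt{8d_*}\le5\big(G+\sqrt{d_*}\big).
\]
In that case, (11) gives
\[
\frac{\langle g_B,v\rangle}{\|v\|}\ge\frac1{160}\min\Big\{G,\frac{G^2}{\sqrt{d_*}}\Big\}\ge6\sqrt\rho.
\]

**Hold-out data.** Clipping changes an entry \(u\) by at most \(\sqrt\rho\,u^2\). Since \(|g|\le1\) and \(v/\|v\|\) has unit norm, it changes the last inner product by at most \(\sqrt\rho\). Hence \(\langle g_B,w_{i^*}\rangle\ge5\sqrt\rho\).

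By (9) and Chebyshev's inequality, \(Z_{i^*}>5\sqrt\rho-2\ge3\sqrt\rho\) with probability at least \(3/4\).

The test therefore rejects with probability at least \(\frac12\cdot\frac1{12}\cdot\frac12\cdot\frac34=\frac1{64}\). ∎

## D Analyzing Optimization Oracles

We prove Theorem 3. Throughout, \(k:=d-2\).

### D.1 Two Kinds of Classes

The first kind uses signed feature hashing (Weinberger et al., 2009). Given \(h:\mathcal X\to[k]\) and \(s:\mathcal X\to\{\pm1\}\), let \(\mathcal H(h,s)\) consist of the models
\[
f(x,a)=\alpha_a+\mathbb 1\{a=2\}\,s(x)u_{h(x)},\qquad\alpha\in\mathbb R^2,\ u\in\mathbb R^k.
\]
We call the elements of \([k]\) cells. If every cell receives contexts of both signs, this class has dimension \(d\).

The second kind has one informative feature and \(k-1\) indicators of rare contexts. Given \(\sigma:\mathcal X\to\{\pm1\}\) and a set \(\Omega\subset\mathcal X\) of size \(k-1\), let \(\mathcal G(\sigma,\Omega)\) consist of the models
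\[
f(x,a)=\alpha_a+\mathbb 1\{a=2\}\Big(\beta\sigma(x)+\sum_{\omega\in\Omega}\beta_\omega\mathbb 1\{x=\omega\}\Big).
\]
If \(\sigma\) takes both signs outside \(\Omega\), this class also has dimension \(d\).

**Lemma 3.** Suppose \(\sigma(x)=s(x)u_{h(x)}\) for some \(u\in\{\pm1\}^k\), and \(\sigma\) takes both signs outside \(\Omega\). Then \(\mathcal G(\sigma,\Omega)|_z\subseteq\mathcal H(h,s)|_z\) for every list \(z\) that avoids \(\Omega\).

*Proof.* Outside \(\Omega\), a model in \(\mathcal G(\sigma,\Omega)\) equals \(\alpha_a+\mathbb 1\{a=2\}\beta\sigma(x)\). Its values \(\alpha_1\) and \(\alpha_2\pm\beta\) all lie in \([0,1]\). The same formula therefore defines a model on all of \(\mathcal X\), and this model belongs to \(\mathcal H(h,s)\). ∎

### D.2 Embedding the Posterior in a Random Class

Let \(z_1,\dots,z_\nu\) be distinct contexts with labels \(y_1,\dots,y_\nu\in\{\pm1\}\). Let \(Q_{z,y}\) be the law of a function \(\sigma:\mathcal X\to\{\pm1\}\) with independent values such that \(\mathbb E\sigma(z_l)=\varepsilon y_l\), and \(\mathbb E\sigma(x)=0\) at all other contexts.

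The next lemma finds an approximate sample from \(Q_{z,y}\) inside a hashed class that was drawn without reference to the labels.

**Lemma 4.** There is an absolute constant \(c_0\in(0,1)\) with the following property. Let \(q\ge0\) be an integer with \(k\ge C(q+1)^2\), and set
\[
n:=k4^q,\qquad\varepsilon:=c_02^{-q}/8. \tag{12}
\]
There exist a distribution \(\pi\) on \([k]\) with full support and numbers \(\delta(\nu)\) such that:

(i) \(\mathbb E\,\delta(\nu)\le1/20\) when \(\nu\sim\mathrm{Poisson}(n)\).

(ii) Fix any \(\nu\) distinct labeled contexts. Draw all values \(h(x)\sim\pi\) and fair signs \(s(x)\) independently. Then a randomized rule selects \(u\in\{\pm1\}^k\) so that the law of \(\tilde\sigma(x):=s(x)u_{h(x)}\) is within total variation distance \(\delta(\nu)\) of \(Q_{z,y}\).

*Proof.* **The rule.** Put
\[
b_l:=y_ls(z_l),\qquad B_\kappa:=\sum_{l:\,h(z_l)=\kappa}b_l,\qquad m_0:=\sum_lb_l.
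\]
Independently, let \(m\) be a sum of \(\nu\) independent signs with mean \(\varepsilon\). Choose \(u\) as a fixed function of \((B_1,\dots,B_k,m)\) that satisfies
\[
\sum_\kappa u_\kappa B_\kappa=m \tag{13}
\]
whenever a solution in \(\{\pm1\}^k\) exists. Let \(\delta(\nu)\) be the probability that none exists. It does not depend on the contexts or labels.

**Proof of (ii).** Permuting the i.i.d. pairs \((h(z_l),b_l)\) leaves \(u\) unchanged. Hence the vector
\[
\big(y_l\tilde\sigma(z_l)\big)_l=\big(b_lu_{h(z_l)}\big)_l
\]
is exchangeable. Its sum equals \(m\) except with probability \(\delta(\nu)\).

Under \(Q_{z,y}\), the vector \((y_l\sigma(z_l))_l\) is also exchangeable, and its sum has the law of \(m\). An exchangeable vector of signs is uniform given its sum. The laws of the two vectors are therefore within \(\delta(\nu)\) of each other.

At unlabeled contexts, the signs \(s(x)\) are independent of \(h\), \(u\), and the values at labeled contexts. So \(\tilde\sigma\) consists of independent fair signs there, as under \(Q_{z,y}\).

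**Choice of \(\pi\).** To solve (13) exactly, we arrange for cell sums at every scale. A cell of level \(\lambda\) has probability \(4^\lambda/n\). Give level \(q\) to \(\lceil k/2\rceil\) cells. If \(q\ge1\), give each level \(0,\dots,q-1\) to \(\lfloor k/(4q)\rfloor\) cells.

This uses fewer than \(k\) cells, each of probability at most \(1/k\). Divide the remaining probability equally among the remaining cells.

**Proof of (i).** When \(\nu\sim\mathrm{Poisson}(n)\), the sums \(B_\kappa\) are independent. At level \(\lambda\), each is a difference of two independent Poisson variables with mean \(4^\lambda/2\).

Call a cell of level \(\lambda\) *good* if \(2^\lambda\le-B_\kappa<2^{\lambda+1}\). The probability of this is positive for every \(\lambda\), and it has a positive limit by the central limit theorem. Let \(c_0>0\) be its infimum.

Since \(k\ge C(q+1)^2\) with \(C\) large, Chernoff bounds show that the following both hold with probability at least \(39/40\):

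- Each level below \(q\) has at least two good cells.
- Level \(q\) has at least \(c_0k/4\) good cells.

On this event, list the numbers \(|B_\kappa|\) of the good cells in order of level. An entry at level \(\lambda\) is at most \(2^{\lambda+1}-1\), while the earlier entries sum to at least \(2^{\lambda+1}-2\). So no entry exceeds the sum of its predecessors by more than one.

By induction, every integer between zero and the total of the list is a subset sum. This total is at least \(c_0k2^q/4\ge\varepsilon n\).

The difference \(m-m_0\) is even. It is compound Poisson, with mean \(\varepsilon n\) and variance \(2n\). By Chebyshev's inequality, \((m-m_0)/2\in[0,\varepsilon n]\) except with probability
\[
\frac2{\varepsilon^2n}=\frac{128}{c_0^2k}\le\frac1{40}.
\]
When both events hold, choose good cells whose values \(|B_\kappa|\) sum to \((m-m_0)/2\). Setting \(u_\kappa=-1\) on these cells and \(u_\kappa=1\) elsewhere solves (13). ∎

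### D.3 Proof of Theorem 3

**Parameters.** Write \(R:=R_{\rm simple}\), and let \(c_1\) be a small absolute constant. If \(R\ge c_1\sqrt{dT}\), then \(R_{\rm all}\ge R\ge c_1^2dT/R\), and we are done.

Otherwise, let \(q\ge0\) be the smallest integer for which the quantities in (12) satisfy
\[
\varepsilon n=c_0k2^q/8\ge160R. \tag{14}
\]
Either \(q=0\), or \(2^q\le2560R/(c_0k)\). In both cases, if \(c_1\) is small enough,
\[
n\le T/8,\qquad\varepsilon T\ge c\min\{T,dT/R\}. \tag{15}
\]
In particular \(q\le\log_4T\), so Lemma 4 applies.

Below, \(o(1)\) denotes a quantity that vanishes as \(|\mathcal X|\to\infty\) with \(T,d,M,N\) fixed. The convergence is uniform over algorithms and over \(q\le\log_4T\). We extend the algorithm arbitrarily, subject to the limit \(N\), to histories that cannot arise on \(\mathcal I(\mathcal X,d,M)\).

**Two experiments.** Draw the following independently:

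- a uniform index \(j\in\{2,\dots,M\}\) and a number \(\nu\sim\mathrm{Poisson}(n)\);
- hashed classes \(\mathcal H_i=\mathcal H(h_i,s_i)\) for \(2\le i\le M\), distributed as in Lemma 4;
- a uniform set \(\Omega\subset\mathcal X\) of size \(k-1\);
- contexts \(x_1,\dots,x_{2T}\), uniformly without replacement;
- the algorithm's random seed, and Bernoulli rewards with mean \(1/2+\varepsilon/4\) for arm 1.

The first \(T\) contexts are used in the \(T\) rounds. Sampling them without replacement changes every probability by \(o(1)\). Each of the \(2T\) contexts carries a label \(y\in\{\pm1\}\), and arm 2 pays \((1+y)/2\).

In the *null experiment*, the labels are independent fair signs, and the classes are \(\mathcal F_1,\mathcal H_2,\dots,\mathcal H_M\). Thus \(f^*\in\mathcal F_1\).

In the *planted experiment*, we also draw a uniform function \(\sigma:\mathcal X\to\{\pm1\}\). Given \(\sigma\), the labels are independent, with mean \(\varepsilon\sigma(x)\) at context \(x\). Class \(j\) is replaced by \(\mathcal G(\sigma,\Omega)\), which contains \(f^*\).

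In both experiments, the instance belongs to \(\mathcal I(\mathcal X,d,M)\) with probability \(1-o(1)\). We call the algorithm's run on this instance the *full run*.

We also define a *deleted run*, using the same seed, contexts, and rewards. In it, the oracle considers only sets \(I\) that do not contain \(j\). The run is cut off if it attempts more than \(\nu\) pulls of arm 2.

When \(\nu\le2n\), list the contexts and labels of the deleted run's pulls of arm 2 in order. Complete this list to \(\nu\) pairs \((z_l,y_l)\) using \(x_{T+1},x_{T+2},\dots\).

Let \(\Gamma\) consist of \(y_1,\dots,y_\nu\) and all the variables in the list above except \((h_j,s_j)\). When \(\nu>2n\), omit the labels. When \(\nu\le2n\), the record \(\Gamma\) determines the deleted run.

Let \(\mathcal W\) be the set of pairs \((\Gamma,\sigma)\) such that:

- \(\nu\le2n\), and the deleted run is not cut off;
- every query of the deleted run would receive the same answer from the unrestricted oracle with \(\mathcal G(\sigma,\Omega)\) as class \(j\).

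**Step 1: comparing the experiments.** Fix the part of \(\Gamma\) other than the labels, with \(\nu\le2n\). Then each \(z_l\) is a function of \(y_1,\dots,y_{l-1}\). In the planted experiment, the joint probability of \((\sigma,y_1,\dots,y_\nu)\) is
\[
2^{-|\mathcal X|}\prod_{l=1}^\nu\frac{1+\varepsilon y_l\sigma(z_l)}2.
\]
The contexts \(z_l\) are distinct, so summing over \(\sigma\) gives \(2^{-\nu}\). Hence \(\Gamma\) has the same law in both experiments. Moreover, in the planted experiment, the law of \(\sigma\) given \(\Gamma\) is \(Q_{z,y}\).

In the null experiment, \((h_j,s_j)\) is independent of \(\Gamma\). When \(\nu\le2n\), apply Lemma 4 to it to obtain \(\tilde\sigma\); otherwise set \(\tilde\sigma=s_j\). Then
\[
\Pr_{\rm planted}[(\Gamma,\sigma)\in\mathcal W]\ge\Pr_{\rm null}[(\Gamma,\tilde\sigma)\in\mathcal W]-\frac1{20}. \tag{16}
\]

**Step 2: the null experiment.** Consider four events.

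(a) *The full run never sees class \(j\).* This run is independent of \(j\). On instances in the family, it sees at most \((M-1)/2\) classes. So (a) has probability at least \(1/2-o(1)\).

(b) *The full run pulls arm 2 at most \(n/2\) times.* Each such pull adds \(\varepsilon/4\) to the regret. By Markov's inequality and (14), (b) fails with probability at most \(8R/(\varepsilon n)+o(1)\le1/20+o(1)\).

(c) *We have \(n/2\le\nu\le2n\).* By Chebyshev's inequality, this fails with probability at most \(4/n\).

(d) *The lists of the deleted run avoid \(\Omega\), and \(\tilde\sigma\) takes both signs outside \(\Omega\).* The deleted run is independent of \(\Omega\) and lists at most \(N\) contexts. Also, \(\tilde\sigma\) consists of independent fair signs at all but at most \(2n\) contexts. So (d) fails with probability \(o(1)\).

Suppose all four events hold. By (a), removing the sets that contain \(j\) changes no answer in the full run. By (b) and (c), there is no cut-off. Hence the full and deleted runs coincide.

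Now take any of their queries, and replace \(\mathcal H_j\) by \(\mathcal G(\tilde\sigma,\Omega)\). By (d) and Lemma 3, the score of a set containing \(j\) can only increase. All other scores are unchanged. The returned set does not contain \(j\), so it remains the first minimizer. Thus \((\Gamma,\tilde\sigma)\in\mathcal W\).

Together with (16), this gives
\[
\Pr_{\rm planted}[(\Gamma,\sigma)\in\mathcal W]\ge\frac25-\frac4n-o(1).
\]

**Step 3: the planted experiment.** On \(\mathcal W\), induction over queries and rounds shows that the full run coincides with the deleted run. It therefore pulls arm 2 at most \(2n\le T/4\) times.

By Hoeffding's inequality, at least \(3T/8\) rounds have \(\sigma(x_t)=1\), except with probability \(e^{-T/32}\). Playing arm 1 in such a round adds \(\varepsilon/4\) to the regret.

Take the constant \(C\) in the theorem large enough, and then \(|\mathcal X|\) large enough. With probability at least \(1/4\), also under i.i.d. contexts, the planted instance lies in \(\mathcal I(\mathcal X,d,M)\) and
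\[
R_T\ge\frac\varepsilon4\Big(\frac{3T}8-\frac T4\Big)=\frac{\varepsilon T}{32}.
\]
Regret is nonnegative, so averaging over planted instances gives \(R_{\rm all}\ge\varepsilon T/128\). By (15), this proves (6). ∎
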